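# Backpressure intersection control from vehicle positions in networks with unobserved incidents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position weighted backpressure (PWBP), proposed by Li and Jabari, rests on the idea that a signal should know where the vehicles on a road are, and not only how many there are. This paper proves a precise form of that idea. The setting is a kinematic wave network of arbitrary topology, with finite roads, turn bays and fixed turning fractions, in which mid-block incidents appear and clear without being reported. Let $\Lambda(\mu)$ be the average of the steady-state capacity regions over the frequencies $\mu$ of the incident states. No larger region can be guaranteed from these frequencies.

We give a decentralized policy that reads the density profiles of adjacent roads and strongly stabilizes every demand strictly inside $\Lambda(\mu)$, without knowing the demand, the incidents or $\mu$. We assume an uncongested start, inputs with well-defined rates, and signals that can hold any movement and switch instantly. Incidents must preserve the critical density and stay a positive distance from intersections. A sampled version of the policy tolerates a sufficiently small lost time. We then show that position information is necessary. On a merge of $M$ approaches there is an incident process under which every policy using only counts and measurements at the road ends serves at most a fraction $O(1/M)$ of what our policy serves, even if it is centralized and has unlimited memory. We also show that PWBP itself can be unstable at arbitrarily low load.

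**Keywords:** decentralized control, backpressure, kinematic waves, spillback, incidents, value of information

## 1 Introduction

Backpressure (BP) control was developed for communication networks [15] and adapted to traffic signals in [16, 17]. Each intersection acts on local queue sizes, no demand forecast is needed, and every demand in the interior of the capacity region is stabilized. As the recent review [1] explains, the standard proof assumes point queues with unlimited storage, no travel times, and a separate queue for each movement. Capacity-aware pressures [9] prevent some of the resulting failures. Finite-buffer guarantees exist for queueing models [8, 18], but they approach full capacity only as the buffers grow.

Li and Jabari [12] argued that the missing ingredient is the spatial distribution of vehicles. Their policy, PWBP, weights each vehicle linearly by its position on the road. They motivated it by blocking at turn bays, and it outperformed count-based BP most clearly in their simulations of a mid-block incident. They also stated a stability theorem for continuum traffic, and their framework remains in use [20]. Section 4.2 shows that PWBP does not stabilize all demands in the capacity region. This leaves two questions. Can some rule based on positions keep a network of finite roads at capacity while incidents come and go? If so, could a sufficiently clever rule based on counts do the same?

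This paper answers the first question with yes and the second with no, for the model of Section 2. The policy, *cut backpressure* (CBP), finds the point on each road upstream of which there is least room, and prices entry to the road by that room.

- CBP stabilizes every demand strictly inside the averaged region $\Lambda(\mu)$, however short the roads and however fast the incidents change (Theorem 1). This is the largest region that can be guaranteed from incident frequencies (Proposition 1).
- A version with a fixed decision interval and a small positive lost time stabilizes any given demand strictly inside the region, provided changes in the available phases are separated in time (Theorem 2).
- There are networks and incident processes on which every policy that cannot see inside one stretch of one road loses an arbitrarily large factor (Theorem 3).

The closest earlier result appears to be that of Tang and Jin [14]. For single-commodity flow networks with finite storage, they attain the expected min-cut capacity, the analogue of $\Lambda(\mu)$, with a control that is told the current disruption mode. Here the mode is hidden, decisions are local, movements conflict, and waves travel at finite speed. Paschos and Modiano [13] handle unknown bottlenecks inside uncontrolled tunnels using counts alone, with constant capacities and unlimited storage at the controlled nodes. Theorem 3 shows that counts do not suffice in our setting. That delayed information can shrink a capacity region is known for wireless channels [19].

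Several tools are borrowed: the variational theory of kinematic waves [4, 5, 10], the drift method over frames [7], and pressures that become steep at a buffer limit [11]. The pooling step in our pressures is a form of isotonic regression [3]. The main new ingredients are the Lyapunov functional (6) and the road estimates of Lemma 2.

Section 2 presents the model and the policy, Section 3 proves stability, Section 4 compares CBP with other policies, and Section 5 concludes.

## 2 Problem formulation

### 2.1 Notation

The network has finite sets of nodes $\mathcal N$, arcs $\mathcal A$ and sources $\mathcal S$. Cycles are allowed.

An arc is a road that may branch into turn bays. Formally, it is a finite metric tree directed away from its entrance $0$, which has one outgoing edge. We write $|x|$ for the distance from the entrance to $x$, and $\int_0^x$ for integration along the route to $x$. The leaves of arc $a$ are its stop lines, and they form the set $\mathcal M(a)$. A fixed share $\pi(x)>0$ of the arc's traffic passes $x$. This share is $1$ on the first edge, constant on each edge, and conserved at branching points. We put $\pi_m=\pi(m)$. A branching point belongs to the edge upstream of it.

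A *movement* is a stop line or a source. The set $\mathcal M$ of movements is partitioned into the sets $\mathcal M_n$ controlled by the nodes. A fraction $r_{m,b}\ge0$ of the flow of $m\in\mathcal M_n$ enters the arc $b$ leaving $n$, with $\sum_b r_{m,b}\le1$. The rest leaves the network. The Euclidean norm is $\|\cdot\|$.

### 2.2 Arc dynamics with incidents

Each edge has a nominal flow-density relation $\overline Q$. It is concave on $[0,\bar\rho]$, vanishes at both ends, has slopes in $[-\bar w,\bar v]$, and attains its positive maximum at a critical density $k$. These data may differ between edges. Let $C_a$ be the nominal capacity of the first edge of $a$, and $C_m$ that of the edge ending at stop line $m$.

The *incident state* $\xi(t)$ takes values in a finite set $\Xi$. It is right-continuous, with finitely many jumps in bounded time. The actual relation $Q(x,\rho,\xi)$ is Borel in $x$ and concave in $\rho$, with $0\le Q\le\overline Q$. We assume the following.

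- **(A1)** $Q(x,\cdot,\xi)$ attains its maximum at $k(x)$.
- **(A2)** There is $d>0$ such that every edge is longer than $2d$, and $Q=\overline Q$ within distance $d$ of each entrance and stop line.
- **(A3)** The initial state is deterministic, with densities $0\le\rho(x,0)<k(x)$.

Assumption (A1) covers flow limits $\min\{\overline Q,c\}$ at a point or along a stretch, including complete closure. It also covers proportional slowdowns. The distance $d$ can be arbitrarily small. The capacity of arc $a$ in state $\xi$ is
$$c_a(\xi)=\inf_x\, Q(x,k(x),\xi)/\pi(x).$$

We use the variational form of the kinematic wave model [4, 5]. Let $A_a(t)$ be the cumulative flow sent into arc $a$, and let $g_m(t)\in[0,C_m]$ be the discharge rate that the signal permits at stop line $m$. A Lipschitz path in the arc, at position $x$ with signed speed $v$, pays at the rate
$$R(x,v,t)=\frac1{\pi(x)}\max_{0\le\rho\le\bar\rho}\,\big[Q(x,\rho,\xi(t))-\rho v\big].$$
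The one exception is that it pays $g_m(t)/\pi_m$ while at stop line $m$.

A path may start at a point $y$ at time $0$ with value $-\int_0^y\rho(\cdot,0)/\pi$, or at the entrance at a time $s$ with value $A_a(s)$. Its value at a later time is its starting value plus what it has paid. Then
$$N_a(x,t)=\inf\{\text{values of paths ending at }(x,t)\}.\tag{1}$$
This is the entry number of the vehicle at $x$. The density is $\rho=-\pi\,\partial_xN_a$, and the discharge at $m$ is $q_m=\pi_m\partial_tN_a(m,t)$. Continuity of $N_a$ at a branching point is the first-in-first-out rule [10], so a full turn bay blocks the other movements.

We drop the arc index when possible. Let $J(y,x)$ be the integral of $\bar\rho/\pi$ over the part of the route from $y$ to $x$ that runs upstream. The following standard facts are proved for completeness.

**Lemma 1.**

(i) $N(x,t)\le N(y,t)+J(y,x)$.

(ii) $N(x,\cdot)$ is nondecreasing and grows at rate at most $R(x,0,t)$.

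(iii) Let $0\le s<t$. Suppose that $x$ is at least $\bar v(t-s)$ downstream of $y$, or at least $\bar w(t-s)$ upstream of $y$. Then (1) may be restricted to paths that do not visit $y$ after time $s$.

**Proof.** Any path from $y$ to $x$ pays at least $J(y,x)$. The direct route, traversed in time $\epsilon$, pays at most $J(y,x)+O(\epsilon)$. For (i), which is clear at $t=0$, replace the last $\epsilon$ time units of a nearly optimal path to $(y,t)$ by the direct route to $x$. If that path is the single point $(0,t)$, start $\epsilon$ earlier.

The upper bound in (ii) follows by waiting at $x$. For monotonicity, take a path to $(x,t')$ with $t'>t$. If it is at some $y$ at time $t$, its value is at least $N(y,t)+J(y,x)\ge N(x,t)$. If it starts later, its value is at least $A(t)\ge N(0,t)\ge N(x,t)$.

For (iii), a path that visits $y$ after $s$ has value at least $N(y,s)+J(y,x)$. Trace the direct route back from $(x,t)$ at speed $\bar v$ or $-\bar w$, as appropriate. Its cost is exactly $J$ between its endpoints. It reaches $y$ at a time no later than $s$, or reaches time $0$ first. By (i) and (ii), paths that end along this route do at least as well. ∎

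### 2.3 Boundary dynamics and intersection control

**Phases.** A phase at node $n$ is a vector $(g_m)_{m\in\mathcal M_n}\ge0$ of permitted rates. The node has a finite nonempty set $\mathcal P_n(\xi)$ of phases. Dependence on $\xi$ represents disruptions at the intersection itself. A node observes its own current phase set, but not $\xi$.

- **(A4)** Setting a coordinate of a phase to zero gives a phase. Every phase satisfies $g_m\le C_m$ at stop lines and $\sum_m r_{m,b}g_m\le C_b$.

**Exogenous arrivals.** Sources are point queues with right-continuous cumulative arrivals $Y(t)$, where $Y(0)=0$. Their sizes are
$$Z_m(t)=Z_m(0)+Y_m(t)-\int_0^tq_m\ge0,$$
where $0\le q_m\le g_m$, and $q_m=g_m$ whenever $Z_m>0$. The pair $(Y,\xi)$ is adapted to a filtration $\mathcal F_t$ and satisfies the usual regularity condition [7].

- **(A5)** The moments $\mathbb E[\|Y(t+1)-Y(t)\|^2\mid\mathcal F_t]$ are uniformly bounded. There are rates $\lambda$ and frequencies $\mu$ such that, for each $\epsilon>0$, all $T\ge T_\epsilon$, all $t$ and all $i\in\Xi$, almost surely
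$$\big\|\mathbb E[Y(t+T)-Y(t)\mid\mathcal F_t]-\lambda T\big\|\le\epsilon T,\qquad \Big|\mathbb E\Big[\int_t^{t+T}\mathbb 1_{\{\xi(s)=i\}}ds\,\Big|\,\mathcal F_t\Big]-\mu_iT\Big|\le\epsilon T.$$

Poisson arrivals, irreducible Markov incidents and periodic patterns all qualify. Arrivals and incidents may be dependent.

**Trajectories.** A trajectory consists of measurable rates $g(t)$ lying in $\mathsf{Conv}\,\mathcal P_n(\xi(t))$ at each node, together with flows that obey the equations above and
$$A_b(t)=\sum_m r_{m,b}\int_0^tq_m=N_b(0,t).\tag{2}$$
The second equality says that an arc is sent only what it can receive. When a queue spills back, a node model enforces this by reducing rates. By (A4), the reduced rates are just another admissible $g$, so our upper bounds do not depend on the node model. Under CBP no reduction will be needed.

Arcs have finite storage, so we call the network *strongly stable* if
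$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|Z(t)\|\,dt<\infty.$$

### 2.4 Network capacity region

A *steady flow* in state $\xi$ consists of nonnegative movement flows $f_m$ and arc flows $f_a$ such that
$$f_b=\sum_m r_{m,b}f_m,\quad f_m=\pi_mf_a\ \ (m\in\mathcal M(a)),\quad f_a\le c_a(\xi),\quad (f_m)_{m\in\mathcal M_n}\in\mathsf{Conv}\,\mathcal P_n(\xi).\tag{3}$$

**Definition 1.** Let $\Lambda_\xi$ be the set of source flow vectors of steady flows in state $\xi$. The *guaranteed capacity region* is the compact convex set $\Lambda(\mu)=\sum_\xi\mu_\xi\Lambda_\xi$. A demand $\lambda$ is *strictly inside* it if $\lambda+\delta\mathbf 1\in\Lambda(\mu)$ for some $\delta>0$.

This is what the network would carry if it could jump to any desired steady state at the instant each incident starts or ends.

**Proposition 1.** For all $\lambda$, $\mu$ and $\epsilon>0$ there is a periodic incident process with frequencies $\mu$ such that every trajectory with $Y(t)=\lambda t$ satisfies
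$$\liminf_{t\to\infty}\|Z(t)\|/t\ge\operatorname{dist}(\lambda,\Lambda(\mu))-\epsilon.$$

**Proof.** Let the process stay in each state $\xi$ for a time $\mu_\xi T$ in turn. Lemma 1 and (2) give $0\le A_a-N_a(x,\cdot)\le J(x,0)$. Hence the mean flows over a stay satisfy (3) up to errors $O(1/T)$, uniformly over trajectories. By compactness, their source part is within $o(1)$ of $\Lambda_\xi$ as $T\to\infty$. For large $T$, the mean source discharge over any whole number of periods is therefore within $\epsilon$ of $\Lambda(\mu)$. ∎

So even a controller that knows the future cannot guarantee more than $\Lambda(\mu)$ from $\mu$ alone. When $\xi$ is constant, $\Lambda(\mu)$ is the ordinary capacity region. For a particular rapidly varying process, storage may allow more to be served, and we make no claim about that excess.

### 2.5 Cut backpressure (CBP)

Define the *room* upstream of $x$ by
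$$h_a(x,t)=\int_0^x\frac{k(y)-\rho(y,t)}{\pi(y)}\,dy,$$
and write $h_m=h_a(m,t)$ at stop lines. When all $h_m$ are positive, let $u_a^*$ be the unique root in $(0,\min_mh_m)$ of
$$\frac1u=\sum_{m\in\mathcal M(a)}\frac{\pi_m}{h_m-u}.$$
On a road without bays, $u_a^*$ is half the total room. Fix any constants $\beta,\eta>0$, and set
$$u_a=\min\Big\{u_a^*,\ \min_{|x|\ge d}h_a(x,t)\Big\},\qquad P_a=\frac\beta{u_a},\qquad P_m=\frac\beta{h_m-u_a}\quad(m\in\mathcal M(a)).\tag{4}$$
Here $P_a$ is the pressure at the entrance and $P_m$ is the pressure at a stop line. For a source, put $P_m=Z_m$. The weight of a movement is
$$w_m=P_m-\sum_br_{m,b}P_b.\tag{5}$$

**Algorithm 1 (CBP at node $n$).**

1. Compute the weights (5) from the adjacent arcs and sources.
2. Activate a phase in the current phase set that maximizes $\sum_{m\in\mathcal M_n}w_mg_m$, breaking ties by a fixed rule.
3. Keep this phase until its weighted sum falls at least $\eta$ below the current maximum, or until the phase set changes. Then return to step 1.

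**Relation to PWBP.** On a plain road of length $l$, the downstream term of PWBP is
$$\int_0^l\Big(1-\frac xl\Big)\rho\,dx=\frac{kl}2-\frac1l\int_0^lh(x,t)\,dx .$$
Thus PWBP averages the room over all cuts of the road, whereas CBP uses the worst cut. When a queue forms behind an incident and the road beyond it empties, the worst cut lies at the incident. The entrance pressure then rises while the stop-line pressure stays low.

## 3 Network stability

### 3.1 Lyapunov functional and arc estimates

For one arc define
$$H(x,t)=N(x,t)+\int_0^x\frac k\pi,\qquad \Phi(t)=\min_{|x|\ge d}H(x,t),\qquad D_m(t)=H(m,t).$$
These functions are Lipschitz and nondecreasing in $t$. The function $\Phi$ measures the progress of traffic through the worst cut. Choose $T_0>0$ such that $CT_0\le kd$ on every edge, where $C$ is that edge's nominal capacity.

The next lemma shows that a road with little room wastes little green time and little bottleneck capacity.

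**Lemma 2.** Suppose that $0\le\dot A\le C_a$ and $\Phi>A$ on $[0,t^*)$. The following hold on that interval.

(i) $H(x,t)\ge A(t)$ for all $x$. Consequently $N(0,t)=A(t)$ and $h=H-A$.

(ii) If $s\le t\le s+T_0$, then $\int_s^t(g_m-q_m)\le\pi_m\big(D_m(s)-\Phi(s)\big)$.

(iii) Let $I$ be an interval of length at most $T_0$, let $\alpha>0$, and put
$$\mathcal T=\{t\in I:\ \Phi(t)<\min_mD_m(t),\ \ \Phi(t)-A(t)\le\alpha\}.$$
Then $\int_{\mathcal T}\big(c_a(\xi(t))-\dot\Phi(t)\big)^+dt\le\alpha$.

**Proof.** The function $H$ has the representation (1) with running cost $L=R+kv/\pi$. The starting values are $A(s)$ at the entrance and $H(y,0)\ge0$ at time $0$. The value of a path at any time is at least $H$ at its current position. Taking $\rho=k$ and $\rho=0$ in the definition of $R$ gives these bounds:

- $L\ge0$ everywhere, and $L\ge c_a(\xi)$ away from the stop lines.
- $L\ge C_a$ on $\{|x|\le d\}$, and $L\ge g_m/\pi_m$ within distance $d$ of stop line $m$.
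- $L\ge kv/\pi$. Hence crossing the entrance zone in the downstream direction costs at least $C_aT_0$, and crossing the zone of $m$ costs at least $C_mT_0/\pi_m$.

*(i)* Only the case $|x|<d$ needs proof. Given a path to $(x,t)$, let $s$ be its last visit to the point $d$, or its starting time if there is no such visit. Its value at $s$ is at least $A(s)$. Afterwards it pays at least $C_a(t-s)\ge A(t)-A(s)$. This proves the inequality, and $N(0,t)\le A(t)$ holds by definition.

*(ii)* Let $y$ be the point at distance $d$ upstream of $m$, and take a path to $(m,t)$. If it avoids $y$ during $[s,t]$, it spends that whole interval in the zone of $m$. Its value is then at least $\Phi(s)+\int_s^tg_m/\pi_m$. Otherwise its value is at least $\Phi(s)+C_mT_0/\pi_m$, which is no smaller. Hence $D_m(t)\ge\Phi(s)+\int_s^tg_m/\pi_m$. Since $D_m(t)-D_m(s)=\int_s^tq_m/\pi_m$, the claim follows.

*(iii)* Put $G(t)=H(d,t)$, $D=\min_mD_m$ and $c(t)=c_a(\xi(t))$. A path ending at $(x,t+\epsilon)$ with $|x|\ge d$ either visits $d$ or a stop line during $[t,t+\epsilon]$, or spends that interval strictly between them. Therefore
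$$\Phi(t+\epsilon)\ge\min\Big\{\Phi(t)+\int_t^{t+\epsilon}c,\ G(t),\ D(t)\Big\}.$$
It follows that $\dot\Phi\ge c$ almost everywhere on $\mathcal T\cap\{\Phi<G\}$.

It remains to treat $\mathcal T'=\mathcal T\cap\{\Phi=G\}$, on which $\dot\Phi=\dot G$ almost everywhere. Fix $s\in\mathcal T'$ and define the nondecreasing function
$$W(t)=C_a(t-s)-\big(G(t)-G(s)\big).$$
Almost everywhere on $\mathcal T'$ we have $(c-\dot\Phi)^+\le\dot W$.

Suppose that $t\in\mathcal T'$, $t>s$ and $W(t)>\alpha$. Since $G(s)\le A(s)+\alpha$,
$$\Phi(t)=G(t)<U:=A(s)+C_a(t-s).$$
Consider again a path ending at $(x,t+\epsilon)$ with $|x|\ge d$. There are four cases.

1. It visits a stop line during $[t,t+\epsilon]$. Its value is at least $D(t)$.
2. It starts at the entrance at or after time $s$. Its value is at least $A(s)+C_aT_0\ge U$.
3. It lies in $\{|x|<d\}$ throughout $[s,t]$. By (i), its value is at least $U$.
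4. None of these holds. Then its value at time $t$ is at least $\Phi(t)$. This is immediate if it is in $\{|x|\ge d\}$ at time $t$. If not, it last visited $d$ at some $s'\in[s,t]$, and its value at $t$ is at least $G(s')+C_a(t-s')\ge G(t)$. After $t$ it pays at least $\int_t^{t+\epsilon}c$.

Thus $\Phi(t+\epsilon)\ge\min\{\Phi(t)+\int_t^{t+\epsilon}c,\ U,\ D(t)\}$, so $\dot\Phi\ge c$ at almost all such $t$. The integral in (iii) over $\mathcal T'\cap[s,\infty)$ is therefore at most $\int_{t\ge s}\dot W\,\mathbb 1_{\{W\le\alpha\}}\,dt\le\alpha$. Let $s$ tend to $\inf\mathcal T'$. ∎

Let $\bar h$ be an upper bound for all the integrals $\int_0^xk/\pi$. The Lyapunov functional is
$$V=\tfrac12\|Z\|^2+\sum_aV_a,\qquad V_a=\beta\log\frac{\bar h}{u_a}+\beta\sum_{m\in\mathcal M(a)}\pi_m\log\frac{\bar h}{h_m-u_a}.\tag{6}$$
Every logarithm in (6) is nonnegative. Define the *bottleneck pressure*
$$\Gamma_a=P_a-\sum_{m\in\mathcal M(a)}\pi_mP_m .$$
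By (4), $\Gamma_a\ge0$, and $\Gamma_a>0$ exactly when $u_a<u_a^*$. In that case
$$\Phi_a=A_a+u_a<\min_{m\in\mathcal M(a)}D_m.\tag{7}$$
From now on, dot products run over the sources only.

**Lemma 3.** For every realization of the input, CBP defines a trajectory on $[0,\infty)$ with finitely many switches in bounded time. Along it, $\Phi_a>A_a$ for every arc, and almost everywhere
$$\dot V_a=P_a\dot A_a-\sum_{m\in\mathcal M(a)}P_mq_m-\Gamma_a\dot\Phi_a,\tag{8}$$
$$\sum_a\dot V_a\le P\cdot q-\sum_{m\in\mathcal M}w_m^+q_m-\sum_a\Gamma_a\dot\Phi_a+\eta|\mathcal N|.\tag{9}$$

**Proof.** By (A3), $\Phi_a>A_a$ initially. By Lemma 1(iii), the discharges during the next $2d/\bar v$ time units do not depend on the inflows during that time. We can therefore construct the flows step by step from (1), the source equations and the first equality in (2). As long as $\Phi_a>A_a$ for all $a$, (A4) and Lemma 2(i) give the second equality in (2).

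On this interval $F=A_a+u_a$ is locally Lipschitz, because $u_a^*$ is a smooth function of $(h_m)$. Also $h_m-u_a=D_m-F$. Differentiating (6) gives
$$\dot V_a=-P_a(\dot F-\dot A_a)-\sum_m\pi_mP_m(\dot D_m-\dot F)=P_a\dot A_a-\sum_mP_mq_m-\Gamma_a\dot F .$$
By (7), $F=\Phi_a$ on the open set $\{\Gamma_a>0\}$. This proves (8).

Summing (8) over the arcs and using (2) and (5) gives
$$\sum_a\dot V_a=P\cdot q-\sum_mw_mq_m-\sum_a\Gamma_a\dot\Phi_a .$$
The active phase is within $\eta$ of optimal, and deleting its movements of negative weight gives another phase. So $\sum_{m\in\mathcal M_n}w_m^-g_m\le\eta$, and (9) follows from $0\le q_m\le g_m$.

By (9), each $V_a$ is bounded on bounded intervals. Hence $u_a$ and $h_m-u_a$ stay away from zero there, and so does $\Phi_a-A_a\ge u_a$. The weights then have bounded variation. Each switch that is not caused by a change of phase set requires a fixed positive amount of that variation. Switches cannot accumulate, and the construction continues for all time. ∎

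### 3.2 Stability of CBP

Negative drift at every instant is too much to ask, since a green signal may face an empty stretch of road. The next lemma shows that such losses are either bounded or small on average.

**Lemma 4.** For each $\epsilon>0$ there is a constant $K_\epsilon$, depending only on the network, $\beta$ and $\epsilon$, with the following property. Along every CBP trajectory there is a function $e(t)\in[0,1]$, with mean at most $\epsilon$ on every interval of length $T_0$, such that for almost all $t$ and all $\nu\in\Lambda_{\xi(t)}$,
$$\sum_a\dot V_a\le P\cdot q-(1-e(t))\,P\cdot\nu+K_\epsilon+2\eta|\mathcal N|.\tag{10}$$

**Proof.** Let $f$ be a steady flow with source part $\nu$. Equations (3) and (5) give $P\cdot\nu=\sum_mw_mf_m+\sum_a\Gamma_af_a$. Since the active phases are nearly optimal and $\Gamma_a\ge0$,
$$P\cdot\nu\le\sum_mw_m^+g_m+\sum_a\Gamma_ac_a(\xi)+\eta|\mathcal N|.\tag{11}$$

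To compare (9) with (11), regard each movement and each arc as a server.

| Server | Weight | Nominal rate | Actual rate |
|---|---|---|---|
| movement $m$ | $w_m^+$ | $g_m$ | $q_m$ |
| arc $a$ | $\Gamma_a$ | $c_a(\xi)$ | $\min\{\dot\Phi_a,c_a(\xi)\}$ |

Fix $B>0$, and call a server *heavy* when its weight exceeds $B$. Its *shortfall* is its nominal rate minus its actual rate. Let $e(t)$ be the largest ratio of shortfall to nominal rate among heavy servers with positive nominal rate, or zero if there are none.

The servers that are not heavy contribute at most $K=O(B)$ to (11). The weighted actual rates of the heavy servers therefore sum to at least $(1-e)(P\cdot\nu-K-\eta|\mathcal N|)$. Substituting this in (9) gives (10) with $K_\epsilon=K$.

Now fix an interval $I$ of length $T_0$. We claim that each server's total shortfall, over the times in $I$ at which it is heavy, is at most $\beta/B$.

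- A heavy source is nonempty, so it has no shortfall.
- If stop line $m$ of arc $a$ is heavy at $s\in I$, then $P_m(s)>B$. At that time $D_m-\Phi_a\le h_m-u_a<\beta/B$. By Lemma 2(ii), the shortfall over the rest of $I$ is at most $\beta/B$. Let $s$ tend to the infimum of the heavy times.
- If arc $a$ is heavy, then $P_a>B$ and (7) holds. Lemma 2(iii) applies with $\alpha=\beta/B$.

There are finitely many possible nominal rates. If $g_{\min}$ is the smallest positive one, then
$$\int_Ie\le\frac{(|\mathcal M|+|\mathcal A|)\,\beta}{B\,g_{\min}}.$$
This is at most $\epsilon T_0$ for large $B$. ∎

**Theorem 1 (Stability of CBP).** Assume (A1)–(A5), and fix any $\beta,\eta>0$. Under CBP:

(a) No arc ever refuses a vehicle sent to it, so no queue blocks an intersection.

(b) If $\lambda$ is strictly inside $\Lambda(\mu)$, the network is strongly stable.

(c) For every $\lambda$, $\ \limsup_{t\to\infty}\mathbb E\|Z(t)\|/t\le\operatorname{dist}(\lambda,\Lambda(\mu))$.

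**Proof.** Part (a) follows from Lemmas 2(i) and 3.

Let $\nu=\sum_\xi\mu_\xi\nu^\xi$ with $\nu^\xi\in\Lambda_\xi$, and let $\bar g$ bound the norm of every permitted vector of source rates. Fix $\epsilon>0$ and a multiple $T\ge T_\epsilon$ of $T_0$. Consider a frame $[t,t+T]$ with arrivals $\Delta Y$. Throughout the frame, the source pressures differ from $P(t)$ by at most $\|\Delta Y\|+\bar gT$ in norm. Integrating (10) with the vector $\nu^{\xi(s)}$ gives
$$\Big[\sum_aV_a\Big]_t^{t+T}\le P(t)\cdot\int_t^{t+T}\big(q-\nu^{\xi(s)}\big)ds+\epsilon\bar gT\|P(t)\|+2\bar gT\big(\|\Delta Y\|+\bar gT\big)+\big(K_\epsilon+2\eta|\mathcal N|\big)T .$$
For the source term,
$$\Big[\tfrac12\|Z\|^2\Big]_t^{t+T}\le P(t)\cdot\Big(\Delta Y-\int_t^{t+T}q\,ds\Big)+\tfrac12\big(\|\Delta Y\|+\bar gT\big)^2 .$$
The discharges cancel when these are added. By (A5), with $\kappa=1+\bar g+|\Xi|\bar g$ and a finite constant $K'$,
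$$\mathbb E[V(t+T)-V(t)\mid\mathcal F_t]\le T\,P(t)\cdot(\lambda-\nu)+\kappa\epsilon T\|P(t)\|+K'.\tag{12}$$
Here $P(t)=Z(t)$. All expectations are finite by (9) and (A5).

For (b), take $\nu=\lambda+\delta\mathbf 1$ and $\epsilon=\delta/(2\kappa)$. The right side of (12) is then at most $K'-\delta T\|Z(t)\|/2$. Summing over frames and using $V\ge0$ bounds the averages of $\mathbb E\|Z(jT)\|$. Within a frame, $\mathbb E\|Z\|$ changes by a bounded amount. This proves (b).

For (c), let $\nu$ be the point of $\Lambda(\mu)$ nearest to $\lambda$. Put $\alpha=\|\lambda-\nu\|+\kappa\epsilon$ and $z_j=(2\,\mathbb EV(jT))^{1/2}$, so that $z_j\ge\mathbb E\|Z(jT)\|$. By (12),
$$z_{j+1}^2\le z_j^2+2T\alpha z_j+2K'.$$
Hence $z_{j+1}\le\max\{z_j,K'/(T\epsilon)\}+T(\alpha+\epsilon)$, and $\limsup_j z_j/(jT)\le\alpha+\epsilon$. Let $\epsilon\to0$. ∎

Part (c) shows that overload does not cause a collapse of throughput. By Proposition 1, its rate is the best that can be guaranteed from $\lambda$ and $\mu$.

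### 3.3 Finite cadence and lost time

CBP may switch faster and faster as queues grow. This is not essential. *Sampled CBP* has parameters $\bar Z$, $\tau$ and $\ell$, and differs from CBP as follows.

- Source pressures are capped: $P_m=\min\{Z_m,\bar Z\}$.
- At each multiple of $\tau$, every node chooses a phase maximizing $\sum_m(w_m-1)g_m$ and keeps it for one period.
- During the first $\ell$ time units of each period, the permitted rates may be reduced arbitrarily. This represents lost time.
- If a node's phase set changes during a period, the node shows red for the rest of that period.

**Theorem 2.** Assume (A1)–(A5), and let $\lambda$ be strictly inside $\Lambda(\mu)$. Suppose that successive changes of each phase set are at least $\tau_0>0$ apart. Then there are $\bar Z<\infty$, $\tau>0$ and $\ell>0$ for which sampled CBP is strongly stable.

**Proof.** *Step 1: for fixed $\bar Z$ and small $\tau$, the arc terms are bounded.* We use an invariant over subsets, in the manner of [2]. Suppose for now that movements discharge only while their weights are positive.

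A bound on $V_a$ bounds the stop-line pressures of $a$. Conversely, a bound on $P_b$ bounds $V_b$, because $\pi_mP_m\le P_b$ for $m\in\mathcal M(b)$. Discharge from $m$ into $b$ requires $P_b<P_m/r_{m,b}$. So there is a nondecreasing function $\psi(x)\ge x$ on $[0,\infty)$ with this property: if a source, or an arc with $V_a\le x$, discharges into $b$, then $V_b<\psi(x)$.

Let $p=|\mathcal A|$, and define
$$x_p=\psi(0)+1+\max_aV_a(0),\qquad x_j=\psi(x_{j+1}+1)+1\quad(j<p).$$
We claim that, for all sets of arcs $\mathcal B$,
$$\sum_{a\in\mathcal B}V_a\le x_1+\dots+x_{|\mathcal B|}.\tag{13}$$
This holds initially. Suppose it holds at time $t$, with equality for a set $\mathcal B$ of size $j\ge1$. Removing or adding one arc shows that $V_b\ge x_j$ for $b\in\mathcal B$ and $V_a\le x_{j+1}$ for $a\notin\mathcal B$. By continuity and the choice of $x_j$, nothing enters $\mathcal B$ from outside for a short time after $t$. During that time (8) gives
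$$\sum_{a\in\mathcal B}\dot V_a\le-\sum_{a\in\mathcal B}\sum_{m\in\mathcal M(a)}w_mq_m\le0 .$$
Thus (13) persists. In particular $\sum_aV_a\le\bar V:=x_1+\dots+x_p$, and $\Phi_a>A_a$.

While (13) holds, the arc pressures are Lipschitz with a constant independent of $\tau$. Source pressures fall at a bounded rate. Choose $\tau$ so small that these effects change no weight by more than $1/2$ in a period. By (A4), a served movement has weight at least $1$ when it is selected, so its weight stays at least $1/2$. The supposition of positive weights therefore holds up to and just beyond the last time through which (13) holds. Hence both hold forever.

*Step 2: drift.* Let $\nu=\lambda+\delta\mathbf 1\in\Lambda(\mu)$ and $\epsilon=\delta/(4\kappa)$. Take $T_0/\tau$ to be an integer, and align the frames with the periods. For small $\tau$ and $\ell/\tau$, the lost times and the forced reds occupy at most a fraction $\epsilon$ of each frame. At these times (10) holds with $e=1$, because all served weights are positive.

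At all other times in a frame, each active phase is within $\eta=O(1+\|\Delta Y\|)$ of optimal, and the proof of Lemma 4 applies unchanged. So (10) holds with this $\eta$ and with $e$ of mean at most $2\epsilon$.

In $V$, replace $\frac12Z_m^2$ by $\int_0^{Z_m}\min\{z,\bar Z\}\,dz$. Its derivative is $P_m$, which is 1-Lipschitz in $Z_m$. The derivation of (12) now gives
$$\mathbb E[V(t+T)-V(t)\mid\mathcal F_t]\le K'-\tfrac12\delta T\|P(t)\|,$$
where $T$ and $K'$ do not depend on $\bar Z$, $\tau$ or $\ell$. Choose $\bar Z\ge2(K'+1)/(\delta T)$, and then choose $\tau$ and $\ell$ as above.

The drift is at most $-1$ whenever some $Z_m\ge\bar Z$. By Step 1, this is the case whenever $V$ exceeds a fixed constant. The increments of $V$ have bounded conditional second moments. Therefore
$$\mathbb EV(t+T)^2-\mathbb EV(t)^2\le K''-2\,\mathbb EV(t).$$
Summing over frames bounds the averages of $\mathbb EV$. Since $V\ge\bar Z(Z_m-\bar Z)$ for every source, the network is strongly stable. ∎

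The values of $\tau$ and $\ell$ given by this proof can be very small. They are not proposed as engineering settings.

## 4 Comparisons with other policies

### 4.1 Policies that do not observe positions

A controller with memory can infer a permanent bottleneck from boundary counts. We now show that inference cannot replace observation when bottlenecks change.

**Network description.** There are $M$ sources at one node, all feeding a single homogeneous road $[0,l]$. The road has capacity $C$, starts empty, and has an exit with permitted rates $0$ and $C$.

Fix $0<x_1<x_2<l$. Call a policy, together with its node model, *blind on $(x_1,x_2)$* if it determines the rates up to time $t$ from:

- an independent random seed;
- the arrivals and phase sets up to time $t$;
- the values $N(x,s)$ for all $s\le t$ and all $x\notin(x_1,x_2)$.

We require only that, for each input and seed, it generates a unique trajectory on every finite horizon. It may be centralized, have unlimited memory, and be designed for the law of the input. It also knows the exact number of vehicles in the blind stretch.

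**Theorem 3 (Necessity of position information).** Fix $0<p<1$, and put
$$\sigma=\frac{x_2-x_1}{\bar v+\bar w},\qquad y=x_1+\bar w\sigma .$$
Let $d<\min\{y,l-y\}$. There is an incident process satisfying (A1)–(A5), with $\Lambda(\mu)=\prod_{j=1}^M[0,\lambda_j^*]$ and all $\lambda_j^*>0$, for which the following hold under the arrivals $Y(t)=\theta\lambda^*t$.

(a) CBP is strongly stable for every $\theta<1$. So is sampled CBP, with suitable parameters.

(b) Under every policy that is blind on $(x_1,x_2)$, $\mathbb E\|Z(t)\|$ grows linearly whenever
$$\theta>\frac1{pM}\cdot\frac{\bar\rho\,y}{C\sigma}.\tag{14}$$

**Proof.** We use a random stopping time, as in lower bounds for online trading [6]. Divide time into epochs of $M$ slots, each of length $\sigma$. For each epoch, draw an independent $X\in\{1,\dots,M+1\}$. Write $p_j=\mathbb P(X=j)$ and $s_j=\mathbb P(X\ge j)$, and choose the law with $p_j/s_j=p$ for all $j\le M$.

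In a slot $j\le X$, only source $j$ is available, and it may be given rate $0$ or $C$. In slots after $X$, no source is available. The road is closed at the point $y$ except during slot $X$. If $X=M+1$, it stays closed for the whole epoch.

A steady flow is zero while the road is closed. The road is open with source $j$ available for a fraction $p_j/M$ of the time. Hence $\Lambda(\mu)$ is the box with $\lambda_j^*=Cp_j/M$, and (a) follows from Theorems 1 and 2.

For (b), condition on the seed and on all earlier epochs. Let $b_j$ be the amount the policy admits in slot $j$ of the current epoch if $X=M+1$. In that event $N(y,\cdot)$ is constant throughout the epoch. Since $0\le A-N(y,\cdot)\le\bar\rho y$,
$$b_1+\dots+b_M\le\bar\rho\,y.\tag{15}$$

Now suppose that $X=i\le M$. Before the end of slot $i$, the input differs from the case $X=M+1$ only at the point $y$, and only during slot $i$. We have $y-x_1=\bar w\sigma$ and $x_2-y=\bar v\sigma$. By Lemma 1(iii), the rates and inflows of the case $X=M+1$ produce the same values of $N$ outside $(x_1,x_2)$ until that slot ends. They therefore define a trajectory that obeys the policy in the case $X=i$ as well. By uniqueness, it is the trajectory that the policy generates.

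So source $j$ discharges $b_j$ if $X\ge j$, and nothing otherwise. Its expected discharge in the epoch is $s_j\mathbb Eb_j$, while its arrivals are $\theta C\sigma p_j$. By (15), the expectation of $\sum_jZ_j/s_j$ increases in every epoch by at least
$$\theta C\sigma\sum_{j=1}^M\frac{p_j}{s_j}-\bar\rho\,y.\tag{16}$$
This is positive under (14). ∎

**Corollary 1.** Suppose the flow-density relation is triangular with wave speeds $\bar v$ and $-\bar w$. For each $\epsilon>0$ there is an incident process on this network for which CBP stabilizes $\theta\lambda^*$ for all $\theta<1$, while every policy that observes the road only through its vehicle count and measurements at its two ends is unstable for
$$\theta>\frac{1+\bar w/\bar v+\epsilon}{M}.$$

**Proof.** Such a policy is blind on $(x_1,l/2)$ for every small $x_1>0$. Take $x_1$ close to $0$ and $p$ close to $1$ in (14), and use $\bar\rho\bar w/C=1+\bar w/\bar v$. ∎

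With $\bar w/\bar v=1/4$, the limiting fraction is $5/8$ for two approaches and $5/16$ for four. Any fixed finite set of point detectors leaves a blind stretch, so the bound $O(1/M)$ applies to it too.

The example is a worst case. Its incidents are correlated with the availability of the approaches, and its demands are very unequal. Unequal demands are not needed for an unbounded loss. If $X$ is uniform, the demands are equal and the sum in (16) is $\sum_{i=2}^{M+1}1/i$, so blind policies serve a fraction $O(1/\log M)$.

### 4.2 PWBP

PWBP [12] activates a phase that maximizes the sum of weight times attainable flux. If the receiving arc of a movement has no further movements, its weight is $c\int_0^l(x/l)\rho\,dx$, where $l$ is the length of the approach and $c$ is a constant of the movement.

**Proposition 2.** Consider two crossing one-way streets, each with an approach and an exit arc, and a common triangular relation of capacity $C$. Fix positive constants $c_1,c_2$ and constant demands $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<C$. If the approach lengths satisfy
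$$c_1\lambda_1^2\,l_1>c_2\bar v\bar\rho C\,l_2,$$
then PWBP is unstable from an uncongested initial state, with no incidents.

**Proof.** Start street 1 in steady free flow at rate $\lambda_1$, and street 2 empty. While street 1 is in this state, its weight times flux equals $c_1\lambda_1^2l_1/(2\bar v)$. For street 2 the product never exceeds $c_2\bar\rho l_2C/2$. Street 1 is therefore strictly preferred, keeps the green, and stays in its steady state. Street 2 is never served, and its source queue grows linearly. ∎

These demands are strictly inside the capacity region and may be arbitrarily small, so Theorem 1 applies to them.

The stability theorem of [12] identifies two hypotheses: that the demand lies in the capacity region, and that some policy satisfies a negative-drift inequality at every state. Proposition 2 shows that the first does not imply stability of PWBP. The second fails at states where a very long source queue faces a jammed arc, because that queue then grows under every policy. Lemmas 2 and 4 replace this hypothesis with estimates derived from the traffic dynamics.

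## 5 Conclusion and outlook

In the model studied here, position information changes how much traffic a controller can serve. With density profiles, a local backpressure rule attains the whole guaranteed region $\Lambda(\mu)$, despite finite storage, blocking at turn bays and unreported incidents. With counts and boundary measurements alone, every policy can lose a factor proportional to the number of merging approaches. The statistic that makes the difference is the room upstream of the worst cut of each road.

The results have limits. CBP needs exact density profiles and known critical densities and turning fractions. It holds traffic back before a road exceeds its critical load, so it is not work conserving, and we prove nothing about its delay relative to other policies. Some restriction on the initial state is necessary, because a network can start in gridlock [12, 16], but we have not determined the weakest one. Natural next problems are noisy or sparse position data, incidents that change the critical density, second-order dynamics, and sharp bounds for lost times of realistic size.
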